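# A SHARP LIMIT ON THE UNIFORM GAIN FROM SHRINKAGE PRIORS IN EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

We ask how far the Kullback–Leibler risk of the Jeffreys predictive distribution can be lowered at all parameter values simultaneously. The model is a regular exponential family of dimension $d\ge2$ with bounded multivariate skewness, and the Jeffreys risk is assumed to be finite for some sample size and parameter value. We prove that, with $N$ observations, no predictive distribution gains more than $\frac18\{(d-1)/(d+1)\}^2\tau^2N^{-2}+o(N^{-2})$ uniformly, where $\tau$ is the upper limit of the skewness at infinity. No curvature condition is imposed. The normal location-scale model attains the bound in every dimension. For families with a logarithmically homogeneous cumulant function, the ratio $(d-1)/(d+1)$ improves to $(d-2)/d$, and the $2\times2$ Wishart model is extremal. For log-concave families of any dimension, the uniform gain is asymptotically worth less than two observations.

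**1. Introduction.** Let $x^{(N)}=(x(1),\ldots,x(N))$ be a random sample from $p(x|\theta)$, $\theta\in\Theta\subset\mathbb R^d$. A predictive density $\hat p(y;x^{(N)})$ for the next observation has the risk
$$R_N(\theta,\hat p):=\mathrm E_\theta\,D\{p(\cdot|\theta),\hat p(\cdot\,;x^{(N)})\},$$
where $D$ is the Kullback–Leibler divergence. For a prior density $f$, possibly improper, we write $m_f$ for the marginal density of the data and $p_f(y|x^{(N)}):=m_f(x^{(N)},y)/m_f(x^{(N)})$ for the Bayesian predictive density.

Komaki [13] compared a smooth prior $f$ with the Jeffreys prior $\pi_{\mathrm J}$ through the expansion
$$R_N(\theta,p_{\pi_{\mathrm J}})-R_N(\theta,p_f)=-\frac{2}{N^2}\frac{\Delta\varphi}{\varphi}+o(N^{-2}),\qquad\varphi:=(f/\pi_{\mathrm J})^{1/2},\tag{1}$$
where $\Delta$ is the Laplacian of the Fisher metric. He deduced that $\pi_{\mathrm J}$ can be improved asymptotically whenever the model manifold has a Green function. Finite-sample results are available for normal, Wishart and gamma models; see [11, 14, 16].

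Here we study the size of the improvement. At a single point it can be of larger order than $N^{-2}$, as it is at the pole of the Green prior [13]. We therefore consider the *uniform gain* $\gamma$, the largest constant such that the risk can be lowered by about $\gamma/N^2$ at every $\theta$. It is defined precisely in Section 3.

This quantity has been studied for particular models. Aslan [1] showed that no smooth prior has a positive uniform gain in a location model. Liang and Barron [17] proved exact minimaxity in location and scale problems. Sweeting, Datta and Ghosh [20] used the worst-case asymptotic regret relative to $\pi_{\mathrm J}$ as a criterion for choosing priors. For a general complete model manifold, Cheng's comparison theorem [8] bounds the uniform gain in (1) if the Ricci curvature is bounded below. Sharp pointwise curvature bounds for exponential families were recently obtained by Cortés Oyarce and Petrache [9]. Curvature, however, involves the whole skewness tensor $T_{ijk}$.

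We show that its trace suffices. Consider a regular exponential family with $d\ge2$ in which the length of this trace is bounded, and let $\tau$ be the upper limit of the length at infinity. If the Jeffreys risk is finite for some $N$ and $\theta$, then
$$\gamma\le\frac18\Bigl(\frac{d-1}{d+1}\Bigr)^2\tau^2 .$$
The bound covers all predictive densities, Bayesian or not, and is attained for every $d$ and $\tau$. It gives no information when the skewness is unbounded, as in the Poisson and multinomial models.

Section 2 proves the underlying spectral inequality. Section 3 converts it into a lower bound on the risk of arbitrary predictive densities and treats other vague priors and log-concave families. Section 4 shows that the constants are sharp. The extremal models include the normal location-scale and Wishart models from Examples 2 and 3 of [13].

**2. A bound for priors improving on the Jeffreys prior.** We begin with notation. The model is an exponential family
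$$p(x|\theta)=\exp\{\theta\cdot x-\psi(\theta)\}$$
with respect to a measure $\nu$ on $\mathbb R^d$, $d\ge2$, that is not concentrated on an affine hyperplane. It is assumed to be *regular*: the parameter space is the whole set $\Theta=\{\psi<\infty\}$, and this set is open and nonempty. The mean map $\eta_i=\partial_i\psi$ is then a diffeomorphism of $\Theta$ onto an open convex set [6]. We call the family *conic* if $\Theta$ is a cone and, for some $\kappa>0$,
$$\psi(t\theta)=\psi(\theta)-\kappa\log t\qquad(t>0).$$

Repeated indices are summed. The Fisher metric is $g_{ij}=\partial_i\partial_j\psi$, its determinant is $|g|$, and $\pi_{\mathrm J}=|g|^{1/2}$. The symbols $\nabla$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $g$, while $|\theta|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line.

The skewness tensor is $T_{ijk}=\partial_i\partial_j\partial_k\psi$. Its trace is
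$$T_i:=T_{ijk}g^{jk}=\partial_i\log|g|,$$
and we write $T:=\nabla\log|g|$. In terms of the standardized observation $z=g^{-1/2}(x-\eta)$,
$$\|T\|=\bigl|\mathrm E_\theta(|z|^2z)\bigr|,\tag{2}$$
which is the multivariate skewness of Móri, Rohatgi and Székely [19]. Put
$$\tau:=\inf_K\ \sup_{\theta\in\Theta\setminus K}\|T(\theta)\|,$$
where $K$ ranges over compact subsets of $\Theta$. Thus $\tau<\infty$ exactly when $\|T\|$ is bounded.

For a smooth positive prior density $h$, let
$$\lambda(h):=\inf_{0\ne u\in C_c^\infty(\Theta)}\frac{\int\|\nabla u\|^2h\,d\theta}{\int u^2h\,d\theta}.$$
The number $\lambda(\pi_{\mathrm J})$ is the bottom of the Dirichlet spectrum of $-\Delta$. Its relation to (1) is classical. For smooth $\varphi>0$ and $u\in C_c^\infty(\Theta)$,
$$-\int u^2\frac{\Delta\varphi}{\varphi}\,\pi_{\mathrm J}\,d\theta=\int\bigl(\|\nabla u\|^2-\|\nabla u-u\nabla\log\varphi\|^2\bigr)\pi_{\mathrm J}\,d\theta,$$
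so $\inf_\theta(-2\Delta\varphi/\varphi)\le2\lambda(\pi_{\mathrm J})$.

THEOREM 1. *For a regular exponential family with $d\ge2$ and $\tau<\infty$,*
$$\lambda(\pi_{\mathrm J})\le\frac1{16}\Bigl(\frac{d-1}{d+1}\Bigr)^2\tau^2 .$$
*If the family is conic, $(d-1)/(d+1)$ can be replaced by $(d-2)/d$.*

The proof uses a test function of the form $e^{-a\rho/2}$, as in Brooks [5]. Instead of the Riemannian distance, we take for $\rho$ a combination of the two directed divergences from a fixed point. Priors that decay as a power of a divergence were used for hypothesis testing in [2].

PROOF. Write $D(\theta,\theta')$ for $D\{p(\cdot|\theta),p(\cdot|\theta')\}$. Fix $\xi\in\Theta$ and put
$$\begin{aligned}
D_1(\theta)&:=D(\xi,\theta)=\psi(\theta)-\psi(\xi)-\eta(\xi)\cdot(\theta-\xi),\\
D_2(\theta)&:=D(\theta,\xi)=\eta\cdot(\theta-\xi)-\psi(\theta)+\psi(\xi).
\end{aligned}$$
The function $D_1$ is convex in $\theta$, with derivative $\eta-\eta(\xi)$. The function $D_2$ is convex in $\eta$, with derivative $\theta-\xi$. Each is positive on a small sphere about its zero, so convexity gives
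$$1+D_1\ge c(1+|\theta|),\qquad1+D_2\ge c(1+|\eta|).\tag{3}$$
By Fatou's lemma, $\psi$ is lower semicontinuous on $\mathbb R^d$. Hence the sublevel sets of $D_1$ are compact subsets of $\Theta$. For $L>0$, the same is true of
$$\rho:=\log(1+D_1/L)+\log(1+D_2/L).$$

*Step 1: a differential inequality.* A vector field $V$ has divergence $\partial_iV^i+\frac12T_iV^i$. Since $\partial_ig^{ij}=-g^{jk}T_k$, we have $\Delta u=g^{ij}\partial_i\partial_ju-\frac12\langle T,\nabla u\rangle$. Moreover, $\nabla D_2=\theta-\xi$. These formulas yield
$$\Delta D_1=d-\tfrac12\langle T,\nabla D_1\rangle,\qquad\Delta D_2=d+\tfrac12\langle T,\nabla D_2\rangle,\qquad\langle\nabla D_1,\nabla D_2\rangle=D_1+D_2 .$$
Let $v:=\nabla D_1/(L+D_1)$ and $w:=\nabla D_2/(L+D_2)$. Then $\nabla\rho=v+w$ and $0\le\langle v,w\rangle\le1/L$. In particular, $\|w-v\|\le\|\nabla\rho\|$. Therefore
$$\begin{aligned}
\Delta\rho&=\frac d{L+D_1}+\frac d{L+D_2}+\frac12\langle T,w-v\rangle-\|v\|^2-\|w\|^2\\
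&\le\frac12\|T\|\,\|\nabla\rho\|-\|\nabla\rho\|^2+\frac{2(d+1)}L .
\end{aligned}\tag{4}$$

*Step 2: integrability.* We show that
$$\int e^{-a\rho}\pi_{\mathrm J}\,d\theta<\infty\tag{5}$$
for $a>(d-1)/2$, and for $a>(d-2)/2$ in the conic case. We may take $L=1$. Since $d\eta=|g|\,d\theta$, the Cauchy–Schwarz inequality gives, for any positive function $W$,
$$\Bigl(\int e^{-a\rho}\pi_{\mathrm J}\,d\theta\Bigr)^2\le\int(1+D_1)^{-2a}\,W\,d\theta\ \int(1+D_2)^{-2a}\,W^{-1}\,d\eta .\tag{6}$$

In the general case, write $2a=d-1+2\varepsilon$ and choose $W=(1+|\eta|)/(1+|\theta|)$. We have $1+|\eta|\le C(1+\sum_i|\partial_iD_1|)$. By (3) and $d\ge2$, the first integrand on the right of (6) is at most
$$C(1+|\theta|)^{-d-2\varepsilon}+C(1+|\theta|)^{-(d-1+\varepsilon)}\sum_i\frac{|\partial_iD_1|}{(1+D_1)^{1+\varepsilon}} .$$
The first term is integrable. Along a line parallel to the $i$th axis, the nonnegative convex function $D_1$ has at most two intervals of monotonicity. The integral of $|\partial_iD_1|(1+D_1)^{-1-\varepsilon}$ along that line is thus at most $2/\varepsilon$. The remaining factor is at most $(1+|\theta'|)^{-(d-1+\varepsilon)}$, where $\theta'$ consists of the other $d-1$ coordinates, and this is integrable over $\mathbb R^{d-1}$. So the first integral in (6) is finite. Exchanging $(\theta,D_1)$ and $(\eta,D_2)$ handles the second.

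In the conic case, $\theta\cdot\eta(\theta)=-\kappa$ and $\eta(t\theta)=\eta(\theta)/t$, so $\eta(\Theta)$ is also an open convex cone. For $\theta,\zeta\in\Theta$, divide the inequality $\psi(t\zeta)\ge\psi(\theta)+\eta(\theta)\cdot(t\zeta-\theta)$ by $t$ and let $t\to\infty$. This gives $\zeta\cdot\eta(\theta)\le0$. Applying this to a ball about $\theta$ in $\Theta$, and to a ball about $\eta$ in $\eta(\Theta)$, we obtain
$$|\eta|\le\frac{\kappa}{\operatorname{dist}(\theta,\partial\Theta)},\qquad|\theta|\le\frac{\kappa}{\operatorname{dist}(\eta,\partial\eta(\Theta))},$$
with Euclidean distances. Choose $0<r<1$ with $2a+2r>d$, and take $W=(|\eta|/|\theta|)^r$. The part of a bounded convex set within distance $\delta$ of its boundary has volume $O(\delta)$. Hence $W$ is integrable over $\Theta\cap\{1\le|\theta|\le2\}$. As $W$ is homogeneous of degree $-2r$, (3) bounds the first integral in (6) by
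$$C\sum_{j\in\mathbb Z}2^{j(d-2r)}(1+2^j)^{-2a}<\infty .$$
The second integral is treated symmetrically. This proves (5).

*Step 3: the test function.* Let $a>0$ satisfy (5), and let $Q$ be the probability measure proportional to $e^{-a\rho}\pi_{\mathrm J}\,d\theta$. Take a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Then $\chi_n:=\chi(\rho/n)$ has compact support, and integration by parts gives
$$\int\chi_n\Delta\rho\,dQ=\int\{a\chi_n-n^{-1}\chi'(\rho/n)\}\|\nabla\rho\|^2\,dQ\ge a\int\chi_n\|\nabla\rho\|^2\,dQ .$$
Combine this with (4) and
$$\frac12\|T\|\,\|\nabla\rho\|\le\frac{a+1}2\|\nabla\rho\|^2+\frac{\|T\|^2}{8(a+1)} .$$
After rearranging and letting $n\to\infty$, we find
$$\int\|\nabla\rho\|^2\,dQ\le\frac1{4(a+1)^2}\int\|T\|^2\,dQ+\frac{4(d+1)}{(a+1)L}<\infty .$$
By dominated convergence, the Rayleigh quotient of $\chi_ne^{-a\rho/2}$ tends to $(a^2/4)\int\|\nabla\rho\|^2\,dQ$. Hence
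$$\lambda(\pi_{\mathrm J})\le\frac1{16}\Bigl(\frac a{a+1}\Bigr)^2\int\|T\|^2\,dQ+\frac{a(d+1)}L .\tag{7}$$

If $\pi_{\mathrm J}$ is proper, (5) holds for all $a>0$, and (7) gives $\lambda(\pi_{\mathrm J})=0$. Otherwise let $L\to\infty$. Then $e^{-a\rho}$ increases to $1$, so the integral in (5) tends to infinity and $Q(K)\to0$ for each compact $K$. Thus $\limsup\int\|T\|^2\,dQ\le\tau^2$. Finally, let $a$ decrease to $(d-1)/2$, or to $(d-2)/2$ in the conic case. □

Negative curvature is the sufficient condition for shrinkage in Theorem 3 of [13], and Theorem 1 limits how negative it can be. McKean [18] proved that the bottom of the spectrum is at least $(d-1)^2\delta/4$ on a complete simply connected manifold with sectional curvature at most $-\delta<0$. A regular exponential family with such a Fisher metric must therefore have $\tau^2\ge4(d+1)^2\delta$.

**3. Arbitrary predictive distributions and other vague priors.** The expansion (1) concerns a fixed smooth prior. We now allow every predictive density, including those based on singular priors or on priors depending on $N$. The benchmark is a smooth positive prior density $h$ that satisfies the following condition.

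(F) For some $N_0\ge1$ and $\xi\in\Theta$, $m_h(x^{(N_0)})<\infty$ almost surely and $R_{N_0}(\xi,p_h)<\infty$.

The next proof shows that $R_N(\theta,p_h)$ is then finite on any given compact set for all large $N$. Define the uniform gain over $h$ by
$$\gamma(h):=\inf_K\ \limsup_{N\to\infty}\ N^2\sup_{\hat p}\ \inf_{\theta\in K}\{R_N(\theta,p_h)-R_N(\theta,\hat p)\},$$
where $K$ ranges over nonempty compact subsets of $\Theta$. The competitor may depend on $K$, so an upper bound on $\gamma(h)$ applies in particular to gains that are uniform over all of $\Theta$.

The following theorem is a predictive form of the eigenvalue bounds of Levit [15] and Bickel [3] for second-order minimax estimation. We include a proof because $h$ may be improper and only (F) is assumed.

THEOREM 2. *In a regular exponential family, $\gamma(h)\le2\lambda(h)$ for every smooth positive $h$ satisfying* (F).

PROOF. Let $u\in C_c^\infty(\Theta)$ satisfy $\int u^2h\,d\theta=1$. Put $f:=u^2h$, and let $K\subset\Theta$ be a compact set containing the support of $u$. Since $p_f$ minimizes the risk integrated against $f$, it suffices to prove
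$$\limsup_{N\to\infty}N^2\int\{R_N(\theta,p_h)-R_N(\theta,p_f)\}f\,d\theta\le2\int\|\nabla u\|^2h\,d\theta .\tag{8}$$

*Step 1: a moment bound for the loss.* For a finite set $I$ of at least $N_0$ indices, let $x_I$ be the corresponding subsample and put $Z_I(\theta):=m_h(x_I)/p(x_I|\theta)$. Write $Z_N$ when $I=\{1,\ldots,N\}$. These variables are almost surely positive and finite, and $\mathrm E_\theta(Z_{I'}/Z_I\mid x_I)=1$ for $I\subset I'$.

By (F), $\log Z_{N_0}(\xi)-\log Z_{N_0+1}(\xi)$ is $P_\xi$-integrable. Exchanging one index at a time shows that $\log Z_I(\xi)-\log Z_{I'}(\xi)$ is integrable for disjoint sets $I,I'$ of size $N_0$. The two terms are independent, so each is integrable. Hence $P_\xi\{\log Z_{N_0}(\xi)>t\}\le C/t$.

Choose $q>1$ with $\xi+q(K-\xi)\subset\Theta$. The likelihood ratios $p(x^{(N_0)}|\theta)/p(x^{(N_0)}|\xi)$, $\theta\in K$, are bounded in $L^q(P_\xi)$. With $b:=1-1/q$, the inequalities of Hölder and Markov give
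$$P_\theta\{\log Z_{N_0}(\theta)>t\}\le P_\theta\{\log Z_{N_0}(\xi)>t/2\}+e^{-t/2}\le Ct^{-b}\qquad(\theta\in K).$$
Fix an integer $r>2/b$. For $N\ge rN_0$, take $r$ disjoint blocks of $N_0$ indices. If $\log Z_N>2t$, then either $\log Z_I>t$ for every block, or $Z_N/Z_I>e^t$ for some block. Thus
$$P_\theta(\log Z_N>2t)\le Ct^{-rb}+re^{-t},$$
and $\mathrm E_\theta(\log^+Z_N)^2$ is bounded uniformly in $\theta\in K$ and $N\ge rN_0$.

For a lower bound, restrict the integral defining $m_h$ to a small Euclidean ball centered at $\theta$ and apply Jensen's inequality to the uniform distribution on the ball. The term linear in the data averages to zero, so $\log Z_N\ge-CN$. The loss of $p_h$ equals $\log Z_N-\mathrm E_\theta(\log Z_{N+1}\mid x^{(N)})$. Consequently,
$$\sup_{\theta\in K}\mathrm E_\theta\bigl[D\{p(\cdot|\theta),p_h\}^2\bigr]\le CN^2\qquad(N\ge rN_0).\tag{9}$$

*Step 2: localization.* From now on, $\theta$ has density $f$, and $\Pi_f,\Pi_h$ denote the two posteriors. The integral on the left of (8) equals $\mathrm E\,D(p_f,p_h)$.

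Fix $\varepsilon>0$. Choose $\delta>0$ such that the closed $2\delta$-neighborhood $K'$ of $K$ lies in $\Theta$, and $g(\theta')\le(1+\varepsilon)g(\theta'')$ whenever $\theta',\theta''\in K'$ and $|\theta'-\theta''|\le\delta$. Let $A$ be the event that the maximum likelihood estimate $\hat\theta$ exists and is within $\delta$ of $K$. On $A$, let $U$ be the open ball of radius $\delta$ about $\hat\theta$.

Chernoff's bound for the sample mean shows that $P(A^c)$ and $\mathrm E\{1_A\Pi_f(U^c)\}=P(A,\theta\notin U)$ are $O(e^{-cN})$. By convexity, $D(p_f,p_h)$ is at most the $\Pi_f$-mean of the loss of $p_h$. Hence, by (9), the contribution of $A^c$ to $\mathrm E\,D(p_f,p_h)$ is exponentially small.

On $A$, the density of $\Pi_h$ at $\theta'$ is proportional to $e^{-ND(\hat\theta,\theta')}h(\theta')$, whose integral over $U$ is at least $cN^{-d/2}$. By (F), there is a vector $x_0$ with
$$\int e^{-N_0\{\psi(\theta')-\theta'\cdot x_0\}}h(\theta')\,d\theta'<\infty .$$
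Outside $U$, convexity gives $D(\hat\theta,\theta')\ge c|\theta'-\hat\theta|\ge c\delta$, and therefore $\psi(\theta')-\theta'\cdot x_0\le CD(\hat\theta,\theta')$. It follows that $\Pi_h(U^c)=O(e^{-cN})$ uniformly on $A$.

Let $\Pi_f^U,\Pi_h^U$ be the posteriors conditioned on $U$, and let $p_f^U,p_h^U$ be their predictive densities. We have $p_h\ge\Pi_h(U)p_h^U$, and $D$ is bounded on $K'\times K'$. Convexity now gives
$$D(p_f,p_h)\le-\log\Pi_h(U)+C\,\Pi_f(U^c)+\Pi_f(U)\,D(p_f^U,p_h^U),\tag{10}$$
where the last term is zero if $\Pi_f(U)=0$. The first two terms contribute exponentially small amounts.

*Step 3: the main term.* We use the transportation and logarithmic Sobolev inequalities in the following form [4]. Suppose a probability $P$ has density $e^{-V}$ on an open convex subset of a Euclidean space, with $\operatorname{Hess}V\ge\ell I$ and $\ell>0$. If $dP'\propto u^2dP$, the quadratic Wasserstein distance satisfies
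$$\frac\ell2W_2^2(P',P)\le D(P',P)\le\frac2\ell\,\frac{\int|\operatorname{grad}u|^2dP}{\int u^2dP}.$$

Give $U$ the Euclidean structure defined by the constant matrix $g(\hat\theta)$. For $P=\Pi_h^U$, the Hessian of $V$ is $Ng-\partial^2\log h$, so we can take $\ell=N(1+\varepsilon)^{-2}$ for large $N$. For points of $U$, Taylor's formula bounds $D(\theta',\theta'')$ by $(1+\varepsilon)/2$ times their squared distance. Joint convexity of $D$, applied to an optimal coupling, gives
$$D(p_f^U,p_h^U)\le\frac{1+\varepsilon}2W_2^2(\Pi_f^U,\Pi_h^U).$$
Also, $|\operatorname{grad}u|^2\le(1+\varepsilon)\|\nabla u\|^2$ on $U$. The last term of (10) is therefore at most
$$\frac{2(1+\varepsilon)^6}{N^2}\,\frac{\int\|\nabla u\|^2\,p(x^{(N)}|\theta')\,h(\theta')\,d\theta'}{m_f(x^{(N)})}.$$
Integrating against $m_f$ and letting $N\to\infty$, then $\varepsilon\to0$, proves (8). □

To compare $h$ with the Jeffreys prior, put $\omega:=\sup_\theta\|\nabla\log(h/\pi_{\mathrm J})\|$. Using $u(\pi_{\mathrm J}/h)^{1/2}$ as a test function for $\lambda(h)$, we get $\lambda(h)^{1/2}\le\lambda(\pi_{\mathrm J})^{1/2}+\omega/2$ from the triangle inequality. Theorems 1 and 2 now give the inequalities in our main result. The equality cases are verified in Section 4.

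THEOREM 3. *Consider a regular exponential family with $d\ge2$ and $\tau<\infty$. If $h$ is smooth and positive and satisfies* (F), *then*
$$\gamma(h)\le\frac18\Bigl(\frac{d-1}{d+1}\,\tau+2\omega\Bigr)^2.\tag{11}$$
*In particular, if the Jeffreys prior satisfies* (F), *then*
$$\gamma(\pi_{\mathrm J})\le\frac18\Bigl(\frac{d-1}{d+1}\Bigr)^2\tau^2,\tag{12}$$
*and if the family is also conic, then*
$$\gamma(\pi_{\mathrm J})\le\frac18\Bigl(\frac{d-2}{d}\Bigr)^2\tau^2.\tag{13}$$
*For every $d\ge2$ and $\tau\ge0$, some family attains* (12). *For every $d\ge3$, some conic family attains* (13).

The leading term of the risk is $d/(2N)$, so one more observation is worth $d/(2N^2)$ to this order. Thus $2\gamma/d$ measures the number of observations saved. For log-concave families, this number is bounded independently of the model and its dimension.

THEOREM 4. *Consider a regular exponential family with $d\ge2$ in which $\nu$ has a log-concave Lebesgue density and the Jeffreys prior satisfies* (F).

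(i) *We have $2\gamma(\pi_{\mathrm J})/d\le2\{(d-1)/(d+1)\}^2<2$.*

(ii) *If the members of the family are affine images of one another, then $2\gamma(\pi_{\mathrm J})/d\le\{(d-1)/(d+1)\}^2<1$.*

(iii) *For each $d\ge3$, some family as in* (ii) *has $2\gamma(\pi_{\mathrm J})/d=\{(d-2)/d\}^2$.*

PROOF. The thin-shell theorem of Klartag and Lehec [12], with the sharp constant of Chen and Klartag ([7], Theorem 1.1), states that $\operatorname{Var}|z|^2\le8d$ for every log-concave vector $z$ in $\mathbb R^d$ with mean zero and identity covariance. By (2) and Bessel's inequality, $\|T\|^2\le\operatorname{Var}|z|^2\le8d$. Now (12) gives (i).

Under the assumption of (ii), the differential entropy $H(\theta)$ differs from $\frac12\log|g|$ by a constant, so $T=2\nabla H$. If $p_\theta$ denotes the Lebesgue density, then $\partial_iH=-\operatorname{Cov}_\theta(x_i,\log p_\theta(x))$. Every log-concave density $p$ on $\mathbb R^d$ satisfies $\operatorname{Var}_p\log p(x)\le d$; see [10]. Bessel's inequality gives $\|T\|^2\le4d$, and (ii) follows from (12).

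Part (iii) is proved in Example 3. □

The largest saving in class (ii) is therefore $1-4/d+O(d^{-2})$ observations. For general log-concave families, a factor of about two remains between (i) and (iii). We do not know the best constant in (i).

**4. Examples.** We now verify the equality cases and show that the assumptions on the model are needed. In Examples 1–3, the bounds are attained by right invariant priors, whose advantage over the Jeffreys prior is well known; see [13, 14]. The risk differences are computed from the identity
$$R_N(\theta,p_h)-R_N(\theta,p_f)=\mathrm E_\theta\log\frac{m_f}{m_h}(x^{(N+1)})-\mathrm E_\theta\log\frac{m_f}{m_h}(x^{(N)}).\tag{14}$$
In these examples, the marginals for large $N$ are products of powers of gamma variables. Their logarithms are integrable, so (F) holds. We write $\Psi$ for the digamma function.

EXAMPLE 1 (*Normal models*). The normal model with known covariance has $\tau=0$. Thus $\gamma(\pi_{\mathrm J})=0$, in agreement with [1, 17].

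Now let $z\sim\mathrm N_n(\mu,\sigma^2I)$ with both parameters unknown. Put $d=n+1$ and $b=1/(2\sigma^2)$. The canonical statistic is $(z,|z|^2)$, the canonical parameter is $(2b\mu,-b)$, and the Fisher metric is $2b|d\mu|^2+s\,db^2/b^2$ with $s=n/2$. In canonical coordinates,
$$|g|\propto b^{-(d+1)},\qquad\|T\|^2=\tau^2=(d+1)^2/s .\tag{15}$$

Consider the priors $f_r=b^{r-1}\,d\mu\,db$. The right invariant prior is $f_0$, and the Jeffreys prior is $f_{n/2}$. Let $S$ be the residual sum of squares and $k_N:=s(N-1)$. The variable $bS$ is gamma distributed with shape $k_N$ and unit scale, both under sampling and under the $f_0$-posterior. Hence
$$\mathrm E_\theta\log\frac{m_{f_r}}{m_{f_0}}(x^{(N)})=r\log b+\phi_r(k_N),\qquad\phi_r(k):=\log\frac{\Gamma(k+r)}{\Gamma(k)}-r\Psi(k).$$
Since $\phi_r'(k)=-r^2/(2k^2)+O(k^{-3})$, (14) gives
$$R_N(\theta,p_{f_r})-R_N(\theta,p_{f_0})=\phi_r(k_N)-\phi_r(k_{N+1})=\frac{r^2}{2sN^2}+O(N^{-3}),\tag{16}$$
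which does not depend on $\theta$. For $r=n/2$, the coefficient $(d-1)^2/(8s)$ equals the right-hand side of (12). Thus $\gamma(\pi_{\mathrm J})=(d-1)/4$, and (12) is attained in every dimension.

EXAMPLE 2 (*The normal-gamma model*). Fix $s>0$. Let $w$ be gamma distributed with shape $s$ and unknown rate $b$, and let $z\mid w\sim\mathrm N_n(w\mu,wI)$. The pair $(z,w)$ follows a regular exponential family with $d=n+1$, $\theta=(\mu,-b-|\mu|^2/2)$ and $\psi=-s\log b$. Its Fisher metric is $s(|d\mu|^2/b+db^2/b^2)$, so (15) holds again. The Jeffreys prior is now $f_{-n/2}$.

The derivation of (16) applies with $S=\sum_lw(l)$ and $k_N=sN$. Hence (12) is an equality. Since $s$ is arbitrary, every $\tau>0$ occurs.

These two examples also attain (11). For real $\beta$, the prior $h=|g|^{(1+\beta)/2}\,d\theta$ has $2\omega=|\beta|\tau$. It equals $f_r$ with
$$r=\pm\frac{d-1}2-\beta\,\frac{d+1}2,$$
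where the sign is plus in Example 1 and minus in Example 2. By (16), equality holds in (11) in Example 1 for $\beta\le0$ and in Example 2 for $\beta\ge0$.

EXAMPLE 3 (*Wishart models on Lorentz cones*). Let $d\ge3$ and $r=(d-2)/2$. For $x=(x_1,x_2,z)\in\mathbb R^2\times\mathbb R^{d-2}$, put $\det x:=x_1x_2-|z|^2$. On the cone $\{x_1>0,\ \det x>0\}$, consider the Lebesgue densities proportional to
$$(\det t)^s(\det x)^{s-d/2}\exp(-t_1x_1-t_2x_2-2\zeta\cdot z),$$
where $s>r$ is known and $t=(t_1,t_2,\zeta)$ ranges over the same cone. For $d=3$ and $s=m/2$, this is the Wishart model $W_2(m,\Sigma)$.

The family is regular and conic, with $\psi=-s\log\det t$ and $\kappa=2s$. Direct differentiation gives $|g|\propto(\det t)^{-d}$ and $\|\nabla\psi\|^2=2s$. Thus $T=(d/s)\nabla\psi$ and $\tau^2=2d^2/s$.

Now let $x$ denote the sum of $N$ observations. It has the same type of density with $k=Ns$ in place of $s$. Put $x_*=(\det x)/x_2$ and $t_*=(\det t)/t_1$. Then
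$$t_1x_1+t_2x_2+2\zeta\cdot z=t_1x_*+t_*x_2+\frac{|t_1z+x_2\zeta|^2}{t_1x_2}.$$
Integrating out $z$ shows that $t_1x_*$ and $t_*x_2$ are independent gamma variables under sampling, with shapes $k-r$ and $k$. Integrating out $\zeta$ shows that the same holds under the Jeffreys posterior, with the shapes exchanged.

For $f:=(t_*/t_1)^r\pi_{\mathrm J}$, it follows that $m_f/m_{\pi_{\mathrm J}}=(x_*/x_2)^r$ and
$$\mathrm E_\theta\log(m_f/m_{\pi_{\mathrm J}})=r\log(t_*/t_1)+r\{\Psi(k-r)-\Psi(k)\}.$$
By (14), $p_f$ improves on $p_{\pi_{\mathrm J}}$ by $r^2/(sN^2)+O(N^{-3})$, independently of the parameter. This coefficient equals the right-hand side of (13). Hence
$$\gamma(\pi_{\mathrm J})=\frac{(d-2)^2}{4s},$$
which is $1/(2m)$ for $W_2(m,\Sigma)$.

When $s=d/2$, the base measure is Lebesgue measure on the cone and is log-concave. The linear automorphisms of the cone act transitively on the family, and $2\gamma(\pi_{\mathrm J})/d=(1-2/d)^2$. This proves Theorem 4(iii).

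EXAMPLE 4 (*Models outside the assumptions*). The Cauchy location-scale model has Fisher metric $(d\mu^2+d\sigma^2)/(2\sigma^2)$. This is a hyperbolic plane of curvature $-2$, so $\lambda(\pi_{\mathrm J})=1/2$. Define $T_{ijk}$ by the third moments of the score. Möbius transformations of the sample space preserve the model, and those fixing a parameter value rotate its tangent plane. The invariant vector field $T$ must therefore vanish. Thus Theorem 1 does not extend to general smooth models.

The full parameter space is also needed. If the mean of a normal model with known covariance is restricted to a bounded open set, then $T=0$ while $\lambda(\pi_{\mathrm J})>0$.
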